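# On Locally Private Estimation of Sortedness in Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sortedness of a stream of length $T$ is measured by the length of its longest increasing subsequence (LIS), or by the complementary distance to monotonicity $d=T-LIS$. Existing differentially private algorithms for these statistics rely on a curator who sees the raw stream. We show that $d$ can be estimated without one. For fixed privacy level, fixed $\eta>0$ and an alphabet of polynomial size, we give a non-interactive, public-coin, locally private protocol with error $\eta d+T^{1/2+o(1)}$. Its guarantee holds for all prefixes and windows simultaneously, and it also yields the length of the LIS with error $o(T)$.

We complement the protocol with lower bounds that hold even with interaction, for privacy parameter at most 1 and alphabet size at least $2T$. The exponent $1/2$ is optimal. A purely additive error must be $\Omega(T/\log^{5/2}T)$. Finally, the guarantee cannot be made relative to the LIS: for any fixed $\gamma\in(0,1)$, approximating the LIS with additive error $T^{1-\gamma}$ forces a polynomial approximation ratio.

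## 1 Introduction

Trends in financial, medical and metering data are properties of the order in which values occur. Bonomi and Xiong [8] proposed the longest increasing subsequence as a way to take private stream monitoring beyond counts. Their motivating example is a user who wants a third party to detect trends in financial data without disclosing the data. Their algorithms, and the later ones [7, 11, 13], require some trusted party to hold the raw stream.

This paper asks whether sortedness can be measured when nobody holds the stream. In the *local model* [15, 20], each element is randomized at its source, without access to the other elements, and an untrusted aggregator sees only the reports. Even a count has error $\Omega(\sqrt T)$ in this model [5, 9].

Sortedness appears much harder than a count. It depends on comparisons between individual elements, none of which the aggregator can learn reliably. Disorder can occur at any scale, from exchanged neighbors to exchanged halves of the stream. Moreover, the LIS is a maximum over exponentially many subsequences, so optimizing a noisy objective rewards the noise. We show that a relative error $\eta$ nevertheless brings the additive error down to that of a count, up to a factor $T^{o(1)}$.

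**Our Contributions.** Let $N$ be the alphabet size and $\alpha\le1$ the privacy parameter. For a window $I$, let $d(I)=|I|-LIS(I)$.

- We give a non-interactive, public-coin protocol that, with high probability, estimates $d(I)$ for every window within
$$\eta\, d(I)+\Gamma\sqrt{|I|}.$$
For fixed $\alpha,\eta$ and $N\le \mathrm{poly}(T)$, we have $\Gamma=\exp(\mathrm{poly}(\log\log T))=T^{o(1)}$, and the aggregator runs in polynomial time (Theorem 11).
- For fixed $\alpha$ and $N\le\mathrm{poly}(T)$, the length of the LIS can therefore be estimated with error $O(T/\log\log\log T)$ (Corollary 12).
- For $N\ge2T$ and $\eta\le1/2$, every local protocol needs an additive term $\Omega(\min\{2^{\Omega(\eta^{-2/5})}\sqrt T,\ T/\log^{5/2}T\})$ (Theorem 14).
- For $N\ge2T$, fixed $\gamma\in(0,1)$ and large $T$, no local protocol approximates the LIS with ratio $T^{\gamma^2/150}$ and additive error $T^{1-\gamma}$ (Theorem 15). Guarantees of the kind proved in [8] are thus impossible in the local model.

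These results are asymptotic. The factor $\Gamma$ is too large for practical use, and our bounds on its dependence on $\eta$ do not match.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 develops the combinatorial decomposition, which Section 5 turns into a protocol. Section 6 proves the lower bounds. Sections 7 and 8 summarize and conclude.

## 2 Related Work

The relevant literature falls into three groups.

**Sortedness with a Trusted Curator.** The binary decomposition of [8] continually releases the LIS with ratio $O(\log T)$ and polylogarithmic additive error. The method of Fichtenberger et al. [11] for monotone statistics improves the ratio to $1+\eta$. Blocki et al. [7] and Gogate et al. [13] privatize small-space LIS algorithms, for a single release and for continual release respectively. All of these process raw elements before adding noise.

**Locally Private Statistics.** Randomized response is due to Warner [20], and Bassily and Smith [4] combine it with public random signs for large domains. The closest work to ours is that of Bell et al. [6] and Ghazi et al. [12] on pairwise statistics such as Kendall's tau and the area under the ROC curve. Our comparison primitive uses the same standard ingredients, binary prefixes and random signs. Pairwise statistics are sums, however, and involve no optimization. We know of no earlier local protocol that estimates the LIS of general streams within $o(T)$.

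**Sublinear Algorithms.** Building on the monotonicity test of Ergün et al. [10], Ailon et al. [1] and Parnas et al. [18] approximate $d$ within a factor close to 2. Saks and Seshadhri [19] estimate the LIS within $\delta T$ in polylogarithmic time for fixed $\delta$; see [2, 17] for later work. We use their algorithm as a subroutine. We also borrow two ideas. The interval counting in Lemma 5 comes from [1, 10]. The view of an LIS as a chain of boxes that sheds other points as it is refined comes from [19].

## 3 Preliminaries

A stream is a sequence $\sigma(1),\dots,\sigma(T)$ over $\{0,\dots,N-1\}$, with $N,T\ge2$. Element $i$ belongs to user $i$. A *window* is an interval of positions. For a set $S$ of positions, $LIS(S)$ is the maximum length of a strictly increasing subsequence within $S$, and $d(S)=|S|-LIS(S)$. Logarithms are binary unless written $\ln$.

To remove ties, user $i$ works with the *key* $y_i=2(T\sigma(i)+T-i)+1$. Keys are distinct odd numbers below $M=2NT$. For $i<i'$, we have $y_i<y_{i'}$ exactly when $\sigma(i)<\sigma(i')$. A *threshold* is an even integer in $[0,M]$. Keys and thresholds have $m=\lceil\log(M+1)\rceil$ binary digits.

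The number $d(S)$ is the minimum number of deletions that destroy all inversions in $S$. This gives two facts.

- **(D1)** If each position lies in at most $r$ of the sets $S_1,S_2,\ldots\subseteq S$, then $\sum_t d(S_t)\le r\,d(S)$.
- **(D2)** If $S'\subseteq S$, then $d(S)\le d(S')+|S\setminus S'|$.

**Theorem 1** (Saks and Seshadhri [19])**.** *There is a randomized algorithm that, given $\delta\in(0,1/2]$ and an array of $\ell$ distinct keys, estimates the length of its LIS within $\delta\ell$ with probability at least $2/3$. It runs in time $(1/\delta)^{O(1/\delta)}(\log 2\ell)^{O(1)}$ and uses the keys only through comparisons.*

### 3.1 Local Differential Privacy

**Definition 2** (Local Privacy)**.** In a *local protocol*, each message of user $i$ depends only on $\sigma(i)$, the user's own coins, the public coins and earlier messages. The transcript consists of the public coins and all messages, and is taken to be discrete. The protocol is *$\alpha$-locally private* if changing one element of the stream changes the probability of every transcript by a factor of at most $e^\alpha$. It is *non-interactive* if each user sends one report that does not depend on other messages.

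This is the event-level privacy of [8], imposed on everything the aggregator sees. Throughout, $\alpha\le1$.

**Statistical tools.** Randomized response with parameter $\alpha'\le1$ keeps a sign with probability $e^{\alpha'}/(1+e^{\alpha'})$ and flips it otherwise. It is $\alpha'$-private, and the parameters of several independent responses add. Dividing the response by $\tanh(\alpha'/2)$ gives an unbiased estimate of magnitude at most $3/\alpha'$.

We use Hoeffding's inequality in the following form. A sum of at most $g$ independent variables, each confined to an interval of length $2U$, deviates from its mean by more than $U\sqrt{2gz}$ with probability at most $2e^{-z}$.

### 3.2 Private Comparisons: A Baseline Approach

A *probe* is a public pair $(e,h)$. Here $e$ is uniform in $\{1,\dots,m\}$, and $h$ independently assigns pairwise independent uniform signs to binary strings. For a number $y$ with digits $y[1],\dots,y[m]$, most significant first, put
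$$a(y)=h(y[1]\cdots y[e-1]),\qquad a'(y)=a(y)\,(2y[e]-1).$$
User $i$ *answers the probe with parameter $\alpha'$* by applying randomized response separately to $a(y_i)$ and $a'(y_i)$. The privacy cost is $2\alpha'$.

**Lemma 3** (One Comparison)**.** *The answers to one probe give an unbiased estimate of $\mathrm{sgn}(y-z)$ when $y$ is a user's key and $z$ is another user's key or a threshold. Its magnitude is at most $9m/\alpha'^2$, and at most $3m/\alpha'$ if $z$ is a threshold.*

*Proof.* We have
$$a'(y)a(z)-a(y)a'(z)=2a(y)a(z)(y[e]-z[e]).$$
The expectation over $h$ vanishes unless $e$ is the first digit at which $y$ and $z$ differ. The overall expectation is therefore $(2/m)\,\mathrm{sgn}(y-z)$. Multiply the left side by $m/2$ and replace the users' signs by their unbiased estimates. The two factors in each product have independent noise, and the signs of a threshold are known exactly. □

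**Lemma 4** (Simulation)**.** *Consider a randomized algorithm with output in $[0,L]$ that makes at most $q$ comparisons as in Lemma 3. If the users involved answer the same $q$ independent probes with parameter $\alpha'$, the aggregator can compute a variable with the same expectation as the output and with magnitude at most $L(1+9m/\alpha'^2)^q$.*

*Proof.* Draw the algorithm's coins, obtaining a decision tree of depth at most $q$. At a node making the $t$-th comparison, let $\hat s$ be the estimate from the $t$-th probe. Give the two outgoing edges the weights $(1\pm\hat s)/2$. Return the sum, over leaves, of the leaf's output times the product of the weights on its path.

The weights on a path are independent, so their product has expectation 1 for the correct leaf and 0 for the others. The absolute weights leaving a node sum to at most $1+9m/\alpha'^2$, which gives the magnitude bound. □

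Applying Lemma 4 to Theorem 1 on the whole stream only bounds the noise by $\exp(\mathrm{polylog}\,T)$, which is useless. We will apply it to many short segments, so that their noise averages out.

## 4 Decomposition Framework

This plan meets two obstacles. An additive bias in each segment would accumulate, so we need estimates whose bias is proportional to the segment's disorder. The segments must also be joined by an optimization with too few choices to exploit the noise. This section resolves both without reference to privacy. Fix an integer $k\ge35$.

### 4.1 Short Segments

**Lemma 5** (Dense Cores)**.** *Every window $I$ contains disjoint intervals $J_1,J_2,\dots$ such that $\sum_t d(J_t)=d(I)$ and $|J_t|\le4d(J_t)$.*

*Proof.* Use induction on $|I|$, and write $d=d(I)$. The claim is immediate if $d=0$ or $|I|\le4d$. Otherwise it suffices to cut $I$ into two nonempty intervals whose distances add up to $d$.

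Let $P$ be an LIS of $I$. Call an interval *heavy* if more than half of its positions are outside $P$. Choosing greedily from right to left, we can cover all right endpoints of heavy intervals by disjoint heavy intervals. Hence there are fewer than $2d$ such endpoints, and likewise fewer than $2d$ left endpoints. Among the $|I|-1\ge4d$ cuts, there is thus one, between $z$ and $z+1$, such that no heavy interval ends at $z$ or starts at $z+1$.

Let $Q$ be an increasing subsequence of the left part. Let $i$ be its last position in $P$, or the position before $I$ if there is none. Up to $i$, $Q$ has no more points than $P$, since otherwise $P$ could be lengthened. In $(i,z]$, $Q$ avoids $P$, so it again has no more points than $P$ because this interval is not heavy. Thus $P$ restricts to an LIS of the left part. By symmetry it restricts to an LIS of the right part. □

**Lemma 6** (Relative Bias)**.** *There is a randomized algorithm that, on an array of length $\ell$ and distance $d$, makes at most $2^{O(k^3)}(\log2\ell)^{O(1)}$ comparisons and outputs a number in $[0,32k\ell]$ whose expectation lies in $[(1-1/k)d,(1+1/k)d]$.*

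*Proof.* Let $\theta=1/(4k)$, and let $L\le32k\ell$ be the least power of two that is at least $4\ell/\theta$. Place the array in an array of length $L$, at a uniform offset in $\{0,\dots,L/2-1\}$. Pad it with increasing dummy keys, smaller than all real keys on the left and larger on the right. The distance remains $d$.

For each dyadic interval $G$, let $\tilde d(G)\in[0,|G|]$ be a median of $O(\log(L/\theta))$ estimates of $d(G)$ from Theorem 1, with $\delta=\theta^2/16$. Except with probability $\theta/L$, all these medians are accurate to within $\theta^2|G|/16$. Call $G$ *marked* if $\tilde d(G)\ge\theta|G|/16$.

The algorithm picks a uniform position and evaluates $\tilde d$ only on the dyadic intervals containing it. It outputs $L\tilde d(G)/|G|$ for the largest marked one, or 0 if none is marked. This respects the comparison bound. Averaged over the position, the output is
$$\sum_{G\text{ maximal marked}}\tilde d(G).$$

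Suppose all medians are accurate. A marked $G$ satisfies $|\tilde d(G)-d(G)|\le\theta\tilde d(G)$, so
$$(1-\theta)d(G)\le\tilde d(G)\le(1+2\theta)d(G).$$
By (D1), the sum is at most $(1+2\theta)d$.

For a lower bound, take a core $J$ of the original array from Lemma 5. Let $g\le L/2$ be the least power of two that is at least $|J|/\theta$. With probability at least $1-\theta$ over the offset, $J$ lies in a dyadic interval of length $g$. That interval has distance at least $|J|/4\ge\theta g/8$, so it is marked. By (D1), the sum is at least $1-\theta$ times the total distance of the cores captured in this way. Allowing for inaccurate medians, the expected output lies between $(1-\theta)^2d-\theta$ and $(1+2\theta)d+\theta$.

Finally, replace the output by 0 whenever no comparison revealed an inversion. Such a run coincides with the run on a sorted array with the same coins, whose output is nonzero with probability at most $\theta/L$. The replacement therefore lowers the expectation by at most $\theta$. If $d=0$, the output is now always 0. If $d\ge1$, its expectation is within $4\theta d=d/k$ of $d$. □

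### 4.2 Staircase Decomposition

Fix a block length $n$, a window $I$ with $|I|\ge2n$, and an *offset* in $\{0,\dots,n-1\}$. Remove that many positions from the start of $I$, and fewer than $n$ from its end. The remaining window $I'$ consists of blocks $1,\dots,B$ of length $n$. *Boundary $b$* follows block $b$, and is *inner* if $1\le b<B$.

A *staircase* is a sequence of thresholds $0=v_0\le v_1\le\dots\le v_B=M$, extended by $v_{-1}=0$ and $v_{B+1}=M$. Consider a position $i$ in block $b$.

- The staircase *covers* $i$ if $v_{b-1}<y_i<v_b$.
- The position belongs to the *corridor* $S_v$ if $v_{b-2}<y_i<v_{b+1}$.

The extra width of the corridor will absorb small errors in the thresholds.

For $1-k\le c<B$, the *cell* $K_c$ is the union of those blocks $c+1,\dots,c+k$ that exist. Each block lies in exactly $k$ cells. The *cost* of a staircase is
$$F(v)=\frac1k\sum_c\bigl(|K_c|-LIS(K_c\cap S_v)\bigr).\tag{1}$$

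**Lemma 7** (Cost Bounds)**.** *For every staircase $v$ and every increasing subsequence $P$,*
$$(1-4/k)\,d(I')\le F(v)\le|I'|-|P\cap S_v|.$$

*Proof.* The upper bound follows from $LIS(K_c\cap S_v)\ge|P\cap K_c\cap S_v|$.

For the lower bound, write $S=S_v$, so that $F(v)=|I'\setminus S|+\frac1k\sum_c d(K_c\cap S)$. Points of $S$ whose block numbers differ by at least 3 are in increasing order. An inversion of $S$ across boundary $c$ therefore lies in the union $U_c$ of blocks $c-1,\dots,c+2$.

For each residue $r$ modulo $k$, the cells with $c\equiv r$ partition $I'$. Hence
$$d(S)\le\sum_{c\equiv r}d(K_c\cap S)+\sum_{c\equiv r}d(U_c\cap S).$$
Average over $r$ and use $\sum_c d(U_c\cap S)\le4d(S)$, which follows from (D1). This gives $F(v)\ge|I'\setminus S|+(1-4/k)d(S)$. Now apply (D2). □

### 4.3 Candidate Staircases

Minimizing $F$ approximates $d$, but there are too many staircases to minimize a noisy version of $F$. We use counts, which are much easier to estimate, to choose almost all the thresholds.

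Let $Y_b(x)$ be the number of keys below $x$ in block $b$. A staircase covers
$$\mathrm{cov}(v)=\sum_b\bigl(Y_b(v_b)-Y_b(v_{b-1})\bigr)$$
positions. Suppose we have estimates satisfying
$$|\hat Y_b(x)-Y_b(x)|\le\frac n{16k}\quad\text{for all blocks $b$ and thresholds $x$.}\tag{2}$$
Define $\widehat{\mathrm{cov}}$ from them by the same formula. The *reference* $v^*$ is the lexicographically first staircase maximizing $\widehat{\mathrm{cov}}$.

Fix an integer $R\ge1$. A *candidate* is specified as follows.

1. Choose a residue modulo $R$. The inner boundaries with that residue are the *pins*.
2. Assign nondecreasing thresholds to the pins.
3. Take the lexicographically first staircase $v$ that maximizes $\widehat{\mathrm{cov}}$ subject to these values.

Its *weight* $w(v)$ is the number of pins at which it differs from $v^*$. The maximization separates at the pins. Consequently, $v$ differs from $v^*$ only at boundaries less than $R$ away from one of those $w(v)$ pins.

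The next lemma is the main structural step. It shows that, at one of $k$ scales, some candidate has both small weight and nearly optimal cost.

**Lemma 8** (A Light Candidate Suffices)**.** *Let $n_j,R_j$ be positive integers with $n_{j+1}=2kR_jn_j$ for the levels $j=1,\dots,k$. Let $|I|\ge2n_k$ and $d=d(I)$. Assume (2) for every block length $n_1,\dots,n_k$ and every offset. Then for some level, with $(n,R)=(n_j,R_j)$, and some offset, there is a candidate $v$ such that*
$$w(v)\le\frac{10d}{Rn},\qquad F(v)\le\Bigl(1+\frac{32}k\Bigr)d+32Rn.$$

*Proof.* Fix an LIS $P$ of $I$. For $t\le\max I$, let $\pi(t)$ be one plus the largest key of $P$ at a position at most $t$, or 0 if there is none. For $t>\max I$, let $\pi(t)=M$. The *reach* of $i\in I\setminus P$ is the least integer $\rho\ge1$ such that $\pi(i-\rho)<y_i<\pi(i+\rho)$.

*Step 1: choosing the level and offset.* The $k$ ranges $(n_j/k,\,2R_jn_j]$ are disjoint. Choose a level whose range contains the reaches of at most $d/k$ positions.

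For a given offset, let $t_b$ be the last position of block $b$. Define a staircase $p$ by $p_b=\pi(t_b)$ at the inner boundaries. It covers all of $P\cap I'$. It also covers a position $i\in I'$ of reach $\rho$ unless a boundary lies in $(i-\rho,i+\rho)$. For $\rho\le n/k$ and a uniform offset, this exception has probability at most $2/k$. We can therefore fix an offset for which
$$\#\{i\in I'\setminus P:\ i\text{ has reach at most }2Rn\text{ and is not covered by }p\}\le3d/k.\tag{3}$$

*Step 2: repairing a staircase.* For a staircase $v$ and an inner boundary $b$, let $e_b(v)$ count the points of $P$ that lie in block $b$ above $v_b$, or in block $b+1$ below $v_b$. The staircase fails to cover exactly $\sum_b e_b(v)$ points of $P\cap I'$.

Call $b$ *safe* for $v$ if both adjacent blocks contain at least $n/2$ points of $P$ and $e_b(v)<n/2$. This depends on $v$ only through $v_b$. At a safe boundary, block $b$ has a point of $P$ below $v_b$, and block $b+1$ has one above it. Hence
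$$p_{b-1}\le v_b\le p_{b+1}.\tag{4}$$

Let $Z(v)$ be the set of unsafe inner boundaries, and put $\Delta(v)=\sum_{b\in Z(v)}e_b(v)$. At most $2d/n$ blocks have fewer than $n/2$ points of $P$, so
$$|Z(v)|\le\bigl(4d+2\Delta(v)\bigr)/n.\tag{5}$$

The *repair* $v^\circ$ equals $p$ on $Z(v)$ and $v$ elsewhere. By (4), it is a staircase. It covers exactly $\Delta(v)$ more points of $P$ than $v$ does.

Let $X(v)$ be the number of positions covered by $v$ but not by $p$. Any position covered by $v$ but not by $v^\circ$ violates a threshold of $p$, and so is among these. Thus
$$\mathrm{cov}(v^\circ)-\mathrm{cov}(v)\ge\Delta(v)-X(v).$$
Each changed boundary contributes four counts to this difference. If $\widehat{\mathrm{cov}}(v)\ge\widehat{\mathrm{cov}}(v^\circ)$, then (2) and (5) give
$$\Delta(v)-X(v)\le\frac{n|Z(v)|}{4k}\le\frac dk+\frac{\Delta(v)}{2k}.$$
Under that condition, therefore,
$$\Delta(v)\le2X(v)+2d/k.\tag{6}$$

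*Step 3: choosing the candidate.* The reference maximizes $\widehat{\mathrm{cov}}$, so it satisfies (6). Since $X(v^*)\le d$, we get $\Delta(v^*)\le3d$, and then $|Z(v^*)|\le10d/n$ by (5).

Choose a residue for which at most $10d/(Rn)$ pins lie in $Z(v^*)$. Let $v$ be the candidate that agrees with $(v^*)^\circ$ at the pins. Its weight is as claimed.

At each pin, either $v_b=p_b$, or $v_b=v^*_b$ and $b$ is safe. In both cases (4) holds and $v^\circ_b=v_b$. Hence $v^\circ$ is feasible in the maximization defining $v$, and $v$ satisfies (6).

*Step 4: bounding $X(v)$.* Let $i$ be covered by $v$ and lie in a block $b$ with $R+2\le b\le B-R-1$. Applying (4) at the nearest pin on each side gives
$$\pi(t_{b-R-1})<y_i<\pi(t_{b+R}).$$
If $i\notin P$, its reach is thus at most $(R+1)n\le2Rn$. The excluded blocks contain at most $4Rn$ positions. By (3), $X(v)\le3d/k+4Rn$, and (6) gives
$$\Delta(v)\le8d/k+8Rn.$$

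*Step 5: bounding the cost.* Suppose block $b$ has points of $P$ above the corridor, that is, above $v_{b+1}$. Then $v_{b+1}<p_b$, so boundary $b+1$ is unsafe by (4). There are at most $e_b(v)$ such points.

If $b$ is unsafe, charge them to $e_b(v)$. If $b$ is safe, there are fewer than $n/2$ of them, while block $b+1$ has at least $n/2$ points of $P$, all above $v_{b+1}$. In that case charge them to $e_{b+1}(v)$.

Each unsafe boundary is charged at most twice, so at most $2\Delta(v)$ points of $P$ lie above the corridor. Symmetrically, at most $2\Delta(v)$ lie below it. Lemma 7 now gives $F(v)\le d+4\Delta(v)$, which is the claimed bound. □

## 5 Multiscale Mechanism

The mechanism estimates the cost of every candidate and adds a penalty proportional to its weight, as in penalized model selection [3].

**Algorithm Description.** Given $\eta\in(0,1]$, set
$$k=\lceil35/\eta\rceil,\qquad\Lambda=10\ln(TM),\qquad n_1=\lceil20000\,k^2m^2\Lambda/\alpha^2\rceil.$$
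For $j=1,\dots,k$, let $q_j$ be five times the comparison bound of Lemma 6 for arrays of length at most $kn_j+1$. Set
$$\alpha_j=\frac{\alpha}{8kq_j},\qquad V_j=32k(kn_j+1)\Bigl(1+\frac{9m}{\alpha_j^2}\Bigr)^{q_j},$$
$$R_j=\lceil256V_j^2\Lambda\rceil,\qquad n_{j+1}=2kR_jn_j.$$
Let $\Gamma=n_{k+1}$. If $\Gamma>T$, sending nothing and answering 0 meets the error bound below, so we assume $\Gamma\le T$.

The *chunks* of level $j$ are the intervals $(skn_j,(s+2)kn_j]$ for $s\ge0$. The public coins provide $q_j$ probes for each such chunk and one personal probe for each user. All probes are independent.

---

**Algorithm 1** Multiscale Mechanism

*User $i$, at time $i$:*

1. Answer the personal probe with parameter $\alpha/4$.
2. For every level $j$, answer all probes of the chunks containing $i$ with parameter $\alpha_j$.

*Aggregator, for a window $I$:*

3. If $|I|<2n_k$, output 0.
4. For every level and offset, compute the counts $\hat Y_b(x)$ from the personal probes. These determine the reference and the candidates.
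5. Output $\hat d(I)=\min\{\hat F(v)+R_jw(v)\}$, where the minimum ranges over all levels $j$, offsets and candidates $v$.

---

In line 4, $\hat Y_b(x)$ is the sum of $(1-\hat s_i)/2$ over block $b$, where $\hat s_i$ is the estimate of $\mathrm{sgn}(y_i-x)$ from Lemma 3.

To define $\hat F(v)$, consider a cell $K$ and form an auxiliary array. Keep the keys of $K\cap S_v$, and append a sentinel larger than every real key. Replace the other keys of $K$ by values that exceed the sentinel and decrease with position. The LIS of this array has length $LIS(K\cap S_v)+1$. Its distance is therefore exactly the summand $|K|-LIS(K\cap S_v)$ in (1).

One comparison in the auxiliary array takes at most five comparisons of keys and thresholds. Apply Lemmas 6 and 4 to it, using the probes of the chunk whose first half contains the first position of $K$. This chunk contains all of $K$. The aggregator draws independent coins for each level and interval $K$, and reuses them for all staircases.

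Let $\hat F(v)$ be $1/k$ times the sum of these cell estimates. At level $j$, each cell estimate has magnitude at most $V_j$. The estimate for $K_c$ depends on $v$ only through $v_{c-1},\dots,v_{c+k+1}$. For each fixed staircase, the mean $\bar F(v)=\mathbb E\hat F(v)$ satisfies
$$(1-1/k)F(v)\le\bar F(v)\le(1+1/k)F(v).\tag{7}$$

The estimate for $I$ uses only reports from $I$, so it is available as soon as the window ends. This covers prefixes and sliding windows of every length.

**Privacy Analysis.**

**Theorem 9** (Privacy)**.** *Algorithm 1 is non-interactive and $\alpha$-locally private.*

*Proof.* Fix the public coins. The personal probe costs $\alpha/2$. At level $j$, a user belongs to at most two chunks and pays at most $4q_j\alpha_j=\alpha/(2k)$. The total is at most $\alpha$. □

**Utility Analysis.** The noise in the cost of the reference is of order $\sqrt{|I|}$. Every other candidate shares this noise, except near the pins it changes.

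**Lemma 10** (Noise Bound)**.** *With probability at least $1-1/T$, the following holds for every window $I$ with $|I|\ge2n_k$, every level $j$ and every offset. The counts satisfy (2), and every candidate satisfies*
$$|\hat F(v)-\bar F(v)|\le\sqrt{R_j|I|}+R_jw(v).\tag{8}$$

*Proof.* We drop the index $j$. A count is a sum of $n$ independent terms, each confined to an interval of length $12m/\alpha$. Except with probability $2e^{-\Lambda}$, its error is at most $(6m/\alpha)\sqrt{2n\Lambda}\le n/(16k)$. There are at most $T^2M$ pairs of a block and a threshold.

Now condition on the personal probes and their answers. This fixes all candidates and does not affect the randomness used for the cells.

Cells whose indices differ by at least $3k$ start more than $2kn$ positions apart. They use disjoint chunks, so their estimates are independent. Consider $1/k$ times a sum of at most $g$ terms, one per cell, each of magnitude at most $2V$. Split the cells into $3k$ classes by index and apply Hoeffding's inequality to each. The deviation from the mean is at most
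$$3\cdot2V\sqrt{2gz}\le9V\sqrt{gz},\tag{9}$$
except with probability $6ke^{-z}$.

For $\hat F(v^*)$, take $g=2|I|$ and $z=\Lambda$. The deviation is at most $13V\sqrt{|I|\Lambda}\le\sqrt{R|I|}$.

For a candidate of weight $w\ge1$, all but $w(2R+k+3)\le3Rw$ cell estimates cancel in $\hat F(v)-\hat F(v^*)$. Take $g=3Rw$ and $z=w\Lambda$ in (9). The deviation of this difference is at most $16Vw\sqrt{R\Lambda}\le Rw$. Adding the two deviations gives (8).

There are at most $kT^3$ choices of window, level, offset and residue. Each has at most $(TM)^w$ candidates of weight $w$. Since $k\le T$ and $e^{-\Lambda}=(TM)^{-10}$, the total failure probability is at most
$$2T^2Me^{-\Lambda}+6k^2T^3\Bigl(e^{-\Lambda}+\sum_{w\ge1}(TM)^{-9w}\Bigr)\le\frac1T.\qquad\square$$

**Theorem 11** (Utility)**.** *Let $\alpha,\eta\in(0,1]$ and $\lambda=\log(4\log(NT)/\alpha)$. For every fixed stream, with probability at least $1-1/T$, all windows satisfy*
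$$|\hat d(I)-d(I)|\le\eta\,d(I)+\Gamma\sqrt{|I|},\qquad\text{where}\quad\log\Gamma\le\lambda^{2^{O(1/\eta)}}.$$
*In particular, $\Gamma=\exp(\mathrm{poly}(\log\log T))$ when $\alpha$ and $\eta$ are fixed and $N\le2^{\mathrm{polylog}\,T}$.*

*Proof.* Windows shorter than $2n_k$ have error below $\Gamma$. For the others, assume the event of Lemma 10 and write $d=d(I)$.

By (8), (7), Lemma 7 and (D2), every candidate satisfies
$$\hat F(v)+Rw(v)\ge\bar F(v)-\sqrt{R|I|}\ge(1-5/k)d-2n-\sqrt{R|I|}.$$
The candidate of Lemma 8 has $2Rw(v)\le20d/n\le d/k$. For it,
$$\begin{aligned}\hat F(v)+Rw(v)&\le(1+1/k)F(v)+2Rw(v)+\sqrt{R|I|}\\&\le(1+35/k)d+33Rn+\sqrt{R|I|}.\end{aligned}$$
The error bound follows because $35/k\le\eta$ and $34R_jn_j\le\Gamma$ at every level.

It remains to bound $\Gamma$. We have $\log n_1=O(\lambda+\log k)$ and $q_j\le2^{O(k^3)}(\log n_j)^{O(1)}$. The definitions give
$$\log n_{j+1}=O\bigl(\log n_j+q_j(\lambda+\log(kq_j))\bigr)\le\bigl(\lambda^{k^3}\log n_j\bigr)^{O(1)},$$
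with absolute constants. Iterating $k$ times yields $\log n_{k+1}\le\lambda^{2^{O(k)}}$. □

**Corollary 12** (Length of the LIS)**.** *For fixed $\alpha$ and $N\le2^{\mathrm{polylog}\,T}$, a non-interactive, public-coin, $\alpha$-locally private protocol estimates $LIS(I)$ for all windows within $O(T/\log\log\log T)$, with probability at least $1-1/T$.*

*Proof.* Output $|I|-\hat d(I)$, with $\eta=C/\log\log\log T$. For a large enough constant $C$, the exponent $2^{O(1/\eta)}$ is at most $\sqrt{\log\log T}$. Since $\lambda=O(\log\log T)$, we get $\log\Gamma=(\log T)^{o(1)}$. The term $\eta T$ therefore dominates. □

**Communication and Time Analysis.** A report has at most $2+4\sum_jq_j=O(\log\Gamma)$ bits. A cell's decision tree has at most $2^{q_j}\le T$ leaves. The thresholds between consecutive pins can be found by dynamic programming. Each cell estimate depends on at most three consecutive pins, so a second dynamic program carries out line 5. The aggregator runs in time $\mathrm{poly}(T,N)$.

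## 6 Lower Bounds

The bounds in this section concern a single estimate for the whole stream, and they allow arbitrary interaction. Since $\alpha\le1$, it suffices to treat $\alpha=1$. In our constructions each user has only two possible values, so the following fact applies. It is implicit in Kairouz et al. [14].

**Lemma 13** (Reduction to Randomized Response)**.** *If every user holds one bit, the transcript of a 1-locally private protocol can be generated from independent randomized responses with parameter 1.*

*Proof.* The probability of a transcript $\tau$ on input $x$ factors as $\prod_if_{i,\tau}(x_i)$. If $\tau$ is possible, privacy puts the ratio of the two values of each factor in $[1/e,e]$. Each factor is then a nonnegative combination of the two likelihood functions of randomized response. Expanding the product gives
$$\Pr[\tau\mid x]=\sum_uQ(\tau,u)\,\mathrm{RR}(u\mid x),\qquad Q\ge0.$$
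Sum over $\tau$. Since the matrix $\mathrm{RR}$ is invertible, $\sum_\tau Q(\tau,u)=1$ for every $u$. Thus $Q$ is the required post-processing. □

### 6.1 Distance to Monotonicity

**Theorem 14** (Additive Term)**.** *There is a constant $\kappa>0$ such that the following holds for large $T$, $N\ge2T$ and $0\le\eta\le1/2$. If a 1-locally private protocol estimates $d$ within $\eta d+\beta$ with probability at least $2/3$ on every stream, then*
$$\beta\ge\kappa\min\Bigl\{2^{\kappa\eta^{-2/5}}\sqrt T,\ \frac T{\log^{5/2}T}\Bigr\}.$$
*For $\eta=0$, the first term is read as infinite.*

*Proof.* Let $b$ be even, with $2\le b\le\log T$. Form $G=\lfloor T/b\rfloor$ consecutive gadgets of $b$ positions. Numbering from zero, position $t$ of gadget $g$ has either the *low* value $2bg+t$ or the *high* value $2bg+b+t$. Leftover positions get larger, increasing values. The distance of the stream is the sum of the gadgets' distances.

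*The gap.* Encode low as a step $+1$ and high as a step $-1$. Let $\chi$ be the product of a gadget's steps. Let $H_t$ be the maximum height of the walk during its first $t$ steps, including its start at 0. An increasing subsequence takes low values and then high ones, so the gadget's LIS equals $H_b$ plus the number of high values.

For uniform steps, both that number and $H_{b-1}$ are uncorrelated with $\chi$. Also, $H_b-H_{b-1}$ is the indicator that the last step is $+1$ and the first $b-1$ steps, read backwards, form a nonnegative walk. Hence $2^b\,\mathbb E[\chi H_b]$ is the signed count of nonnegative walks of length $b-1$.

Flipping the last step cancels all such walks except those at height 0 after $b-2$ steps. These have a common sign and are counted by a Catalan number of order $2^bb^{-3/2}$. The mean distances conditioned on $\chi=1$ and on $\chi=-1$ therefore differ by at least $c_0b^{-3/2}$, for an absolute constant $c_0>0$.

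*Two streams.* Put $\phi=\min\{1/2,\ 1.9^b/(20\sqrt G)\}$. Under the distribution $\mathcal D_\pm$, each gadget is independently all low with probability $1-\phi$, and otherwise uniform subject to $\chi=\pm1$.

Let $\tau_0=\tanh(1/2)$, and let $P_0$ be the law of the randomized responses of an all-low gadget. For one gadget, the two response laws differ by $2\phi(\tau_0/2)^b$ at every point, and both are at least $P_0/2$. Their chi-squared divergence is thus at most
$$8\phi^2(\tau_0/2)^{2b}\sum_u\frac1{P_0(u)}=8\phi^2\Bigl(\frac{\tau_0^2}{1-\tau_0^2}\Bigr)^b=8\phi^2\sinh(1/2)^{2b}\le\frac1{50G}.$$
The relative entropy over all gadgets is at most $1/50$. By Pinsker's inequality and Lemma 13, the transcripts are within total variation distance $1/10$.

The means of $d$ under $\mathcal D_+$ and $\mathcal D_-$ differ by at least $D=c_0\phi Gb^{-3/2}$. Both means are at most $\phi Gb$, and the standard deviations are at most $b\sqrt{\phi G}=o(D)$. If $2\eta\phi Gb+\beta<D/3$, the estimate would identify either distribution with probability $2/3-o(1)$, which is impossible. Whenever $\eta\le c_0b^{-5/2}/12$, it follows that
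$$\beta\ge D/6=\Omega\bigl(\min\{Tb^{-5/2},\ 1.9^b\sqrt T/b^2\}\bigr).$$
The largest admissible even $b\le\log T$ gives the theorem.

If no $b$ is admissible, then $\eta$ exceeds an absolute constant and we only need $\beta=\Omega(\sqrt T)$. Compare the all-low stream with $\mathcal D_-$ for $b=2$ and $\phi=c/\sqrt T$. The divergence per gadget is $O(\phi^2)$, so for a small constant $c$ the transcripts are again within distance $1/10$. The first stream has $d=0$, while the second has $d=\Theta(\sqrt T)$ with probability $1-o(1)$. Since $\eta\le1/2$, we get $\beta=\Omega(\sqrt T)$. □

### 6.2 Length of the LIS

The relative error in Theorem 11 is measured against $T-LIS$. It cannot be measured against the LIS. The proof uses moment matching, in the manner of Lepski et al. [16].

**Theorem 15** (Approximation Ratio)**.** *Fix $\gamma\in(0,1)$, and let $T$ be large, $N\ge2T$ and $A=T^{\gamma^2/150}$. No 1-locally private protocol outputs, with probability at least $2/3$ on every stream, a number between $LIS/A-T^{1-\gamma}$ and $A\cdot LIS+T^{1-\gamma}$.*

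*Proof.* Put $r=\lceil8/\gamma\rceil$, $C=\lfloor T^{\gamma/(4r+8)}\rfloor$ and $f=\lfloor T^{\gamma/2}\rfloor$.

A *track* has $f$ consecutive positions and its own range of $f+1$ consecutive values. Its $t$-th position holds the lowest value if it is *off*, and that value plus $t$ if it is *on*. The track's LIS is the number of on positions, or one more.

A *group* consists of $C^{r+2}$ tracks with decreasing ranges. The stream consists of $G=\lfloor T/(fC^{r+2})\rfloor=\Omega(T^{1-3\gamma/4})$ groups with increasing ranges, followed by zeros. Its LIS is the sum, over groups, of the largest LIS of a track.

On the nodes $z\in\{0,1,\dots,r,C\}$, the divided-difference weights $c_z=\prod_{z'\ne z}(z-z')^{-1}$ annihilate all polynomials of degree at most $r$. Normalize their positive and negative parts to obtain distributions $\nu_+$ and $\nu_-$ with the same first $r$ moments. We have $|c_z|\le1$ and $c_C\ge C^{-r-1}$. Thus $\nu_+(C)\ge C^{-r-1}/(r+2)$, while $\nu_-$ is supported on $\{0,\dots,r\}$.

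Each track independently draws $z$ from the chosen distribution, and turns its positions on independently with probability $zC/f$. By Chernoff and union bounds, the following hold with probability $1-o(1)$.

- Under $\nu_-$, every track has at most $2rC$ on positions, so $LIS\le3rCG$.
- Under $\nu_+$, every group has a track with at least $C^2/2$ on positions, so $LIS\ge C^2G/2$.

Since $A\le C^{1/3}$ and $T^{1-\gamma}=o(G)$, the supposed protocol identifies either case with probability $2/3-o(1)$.

Now consider the randomized responses $u_1,\dots,u_f$ of a track with on-probability $p$. Their likelihood ratio against an all-off track is $\prod_i(1+p\psi(u_i))$. Under the all-off law, the $\psi(u_i)$ are independent, with mean 0 and variance $(e-1)^2/e<2$.

Expand this product into orthogonal monomials. Terms of degree at most $r$ cancel between the two mixtures. Since $p\le C^2/f$, the squared $L_2$ distance between their likelihood ratios is at most
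$$\sum_{t>r}\binom ft2^t(C^2/f)^{2t}\le\sum_{t>r}(2C^4/f)^t\le2T^{-\gamma(r+1)/4}=o(T^{-2}).$$
The total variation distance is therefore $o(1/T)$ per track and $o(1)$ overall. By Lemma 13, no protocol distinguishes the two cases, a contradiction. □

## 7 Summary of Results

Table 1 compares the results for fixed $\alpha\le1$, fixed $\eta\in(0,1/2]$, fixed $\gamma\in(0,1)$ and $2T\le N\le\mathrm{poly}(T)$.

**Table 1:** Private estimation of sortedness.

| Source | Model | Statistic | Ratio | Additive error |
|---|---|---|---|---|
| [8] | trusted curator | LIS | $O(\log T)$ | $\mathrm{polylog}\,T$ |
| [11, 13] | trusted curator | LIS | $1\pm\eta$ | $\mathrm{polylog}\,T$ |
| Theorem 11 | local | $d$ | $1\pm\eta$ | $T^{1/2+o(1)}$ |
| Theorem 14 | local | $d$ | $1\pm\eta$ | $\Omega(\sqrt T)$ |
| Corollary 12 | local | LIS or $d$ | 1 | $O(T/\log\log\log T)$ |
| Theorem 14 | local | LIS or $d$ | 1 | $\Omega(T/\log^{5/2}T)$ |
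| Theorem 15 | local | LIS | $T^{\gamma^2/150}$ | more than $T^{1-\gamma}$ |

The local upper bounds use one report per user and answer all windows. The lower bounds allow interaction and ask for one answer. Hence, for a fixed relative error on $d$, neither the absence of interaction nor continual release changes the exponent of the additive term.

## 8 Conclusions

For fixed privacy and relative error, and alphabets of polynomial size, the distance to monotonicity can be estimated in the local model with nearly the additive error of a count. Its complement, the LIS, can be estimated within $o(T)$ but admits no comparable relative guarantee.

The main open question is the dependence on $\eta$. Equivalently in spirit, one would like to locate the optimal purely additive error, which lies between $T/\log^{5/2}T$ and $T/\log\log\log T$ up to constants. It is also open whether $\Gamma$ can be made polylogarithmic in $T$ for every fixed $\eta$.
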